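# One Mode Count Suffices: A Short Proof of the Minimax Rates on $\mathrm{SO}(3)^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Global invariance and low body-order each lower the dimension that controls nonparametric regression on $\mathrm{SO}(3)^n$. Li and Li (2026) determined the minimax rates of the four Sobolev classes that these priors generate. Their proof uses a pure-$S$ pullback, a comparison of Sobolev norms, Weyl asymptotics on a quotient, sup-norm bounds and a Fano packing. We prove their theorem with none of these tools, by one argument covering all four classes. Its core is an elementary dimension count. Fixing one rotation bounds the number of modes from above, and products of Wigner entries along a chain of relative rotations, with alternating low and high degrees, bound it from below. Two direct risk calculations then give the rates. The argument also strengthens the theorem: it holds for every smoothness $s>0$ and every sample size, with explicit constants that do not depend on $n$ at fixed body-order.

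## 1 Introduction

An interaction energy of $n$ rigid bodies, viewed as a function of their orientations, is defined on $\mathrm{SO}(3)^n$. Such a function often has *global invariance*, meaning that rotating all bodies together leaves it unchanged. It may also have *low body-order*, meaning that it is a sum of terms involving at most $K$ bodies each. Li and Li [11, Theorem 1] showed that the dimension in the minimax exponent is $3n$ with neither prior, $3(n-1)$ with the first, $3K$ with the second, and $3(K-1)$ with both.

These numbers are easy to predict, since a $K$-body term has $3K$ degrees of freedom and invariance removes three. The proof in [11] is much longer than this suggests. It splits the target into analysis-of-variance (ANOVA) components and moves each one to its own space of relative coordinates. It must then control how that move distorts smoothness and mixes interaction orders. This leads to our question: *can the four rates be obtained by counting directly on $\mathrm{SO}(3)^n$, without describing the individual components?*

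They can. This paper contributes the following.

- **One short proof for four classes.** A single space $E_L$ of low-degree functions carries both the estimator and the lower bound. The only facts about $\mathrm{SO}(3)$ that we quote are the Peter–Weyl theorem and the Clebsch–Gordan rule, both also used in [11].

- **An explicit mode count.** Alternating the degrees along a chain gives invariant functions with mean zero in each of their $K$ variables (Lemma 4). No lower-order part has to be projected away or counted.

- **A stronger statement.** The hypothesis $s>D_{\mathrm{eff}}/2$ of [11] is removed. The factor $\binom nK$ in the rate is shown to be sharp uniformly in $n$, whereas the constants in [11] may depend on $n$.

## 2 Related Work

**Invariance and spectral estimation.** The closest work is [11], which contains the only earlier proof of the four rates that we know. We take from it the model, the empirical projection method, the use of relative rotations, and the idea of spreading the lower bound over all $K$-subsets. We use none of its lemmas. For invariance alone, Tahmasebi and Jegelka [15] obtain minimax rates on compact manifolds from a Weyl law for invariant eigenfunctions, and their upper bound also allows rough targets. Soleymani et al. [12] study truncated spectral estimators that are invariant under a finite group.

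**Body-order and invariant bases.** Euclidean rates go back to Stone [13], with interaction models treated in [14, 3]. The orthogonality of functions that are centered in different sets of variables is due to Hoeffding [9]. Dusson et al. [7] and Barthelemy et al. [2] construct complete bases of rotation-invariant functions and compute their dimensions. We need the dimension only up to a constant factor, so an incomplete family of products is enough.

**Statistical tools.** Our variance calculation uses the classical addition formula for homogeneous spaces [8], recently applied to density estimation by Klopp and Noskov [10]. Optimal rates for unbounded targets are also known for kernel methods [18]. Our lower bound is Assouad's hypercube method [1, 16], run with the Hellinger affinity of random-design regression (see [4]). Comparing a truncated series estimator with an inscribed cube is likewise classical [6]. We prove the forms of these tools that we use.

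The statistical techniques are thus standard. Our contribution is the elementary count, together with a choice of space to which those techniques apply directly.

## 3 Theory

### 3.1 Setup

**Model and risk.** Let $\mu$ be the Haar probability measure on $\mathrm{SO}(3)$, put $\mathbf G=\mathrm{SO}(3)^n$, and write $\|\cdot\|$ for the norm of the real space $L^2(\mu^{\otimes n})$. The data are $N$ independent copies $(X_\alpha,Y_\alpha)$ of $(X,Y)$, where $X\sim\mu^{\otimes n}$, $Y=f^*(X)+\xi$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. With the infimum taken over all measurable estimators, set

$$\mathcal R_N(\mathcal F)=\inf_{\widehat f}\ \sup_{f^*\in\mathcal F}\ \mathbb E\|\widehat f-f^*\|^2 .$$

**Smoothness.** Let $\mathcal H_\ell$ be the span of the entries of the real Wigner matrix of degree $\ell$ (Appendix A), so that $\mathcal H_0$ consists of the constants. Every $f\in L^2(\mathbf G)$ is an orthogonal sum of *blocks* $f_{\boldsymbol\ell}\in\mathcal H_{\ell_1}\otimes\cdots\otimes\mathcal H_{\ell_n}$. The Sobolev norm of [11] is

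$$\|f\|_{H^s}^2=\sum_{\boldsymbol\ell}(1+\lambda_{\boldsymbol\ell})^s\|f_{\boldsymbol\ell}\|^2,\qquad \lambda_{\boldsymbol\ell}=\sum_{i=1}^n\ell_i(\ell_i+1).$$

**The four classes.** A function is *invariant* if $f(hg_1,\dots,hg_n)=f(g_1,\dots,g_n)$ in $L^2$ for every $h\in\mathrm{SO}(3)$. It has *body-order at most $K$* if it is a sum of $L^2$ functions of at most $K$ variables each. Equivalently, $f_{\boldsymbol\ell}=0$ whenever $\boldsymbol\ell$ has more than $K$ nonzero entries.

Fix $1\le K\le n$. We treat two cases together.

- *Without invariance*, $V$ is the space of functions of body-order at most $K$, and $d=K$.
- *With invariance*, $V$ is the space of invariant functions of body-order at most $K$, and $d=K-1$.

In both cases put

$$\mathcal F=\{f\in V:\|f\|_{H^s}\le R\},\qquad D=D_{\mathrm{eff}}=3d,\qquad B=\binom nK .$$

The body-order condition is vacuous when $K=n$, so this definition covers every row of Table 1.

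**Table 1: The classes and rates of [11].**

| Class | Invariant | Body-order bound | $D_{\mathrm{eff}}$ | Minimax rate |
|---|---|---|---|---|
| $\mathcal F_0$ | no | $n$ | $3n$ | $N^{-2s/(2s+3n)}$ |
| $\mathcal F_{\mathrm{inv}}$ | yes | $n$ | $3(n-1)$ | $N^{-2s/(2s+3(n-1))}$ |
| $\mathcal F_K$ | no | $K$ | $3K$ | $\big(\binom nK/N\big)^{2s/(2s+3K)}$ |
| $\mathcal F_{K,\mathrm{inv}}$ | yes | $K$ | $3(K-1)$ | $\big(\binom nK/N\big)^{2s/(2s+3(K-1))}$ |

**Estimator.** Write $\mathcal P_m=\mathcal H_0\oplus\cdots\oplus\mathcal H_m$. For an integer $L\ge1$, let

$$E_L=V\cap\mathcal P_{3L}^{\otimes n},\qquad M=\dim E_L .$$

Thus $E_L$ consists of the members of $V$ with degree at most $3L$ in each variable. Choose any orthonormal basis $\phi_1,\dots,\phi_M$ of $E_L$ and set

$$\widehat f_L=\sum_{j=1}^M\widehat a_j\phi_j,\qquad \widehat a_j=\frac1N\sum_{\alpha=1}^N Y_\alpha\phi_j(X_\alpha).$$

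### 3.2 The four minimax rates

**Theorem 1 (Minimax rates).** *Let $s,R,\sigma>0$, and let $\mathcal F$ be any of the four classes, with $D>0$. For every $N\ge1$,*

$$c\,r_N\le\mathcal R_N(\mathcal F)\le C\,r_N,\qquad r_N=\min\{1,B/N\}^{2s/(2s+D)},$$

*where*

$$c=e^{-1}\min\{\sigma^2,\ R^2(52K)^{-s}\},\qquad C=R^2+14^D(R^2+\sigma^2).$$

For $N\ge B$, the quantity $r_N$ is exactly the rate in Table 1. For $N<B$, the two differ by a factor of at most $B$. Theorem 1 therefore contains [11, Theorem 1], which assumes $s>D/2$ and allows constants depending on $n,K,s,R,\sigma$. The degenerate case $D=0$ involves only constant functions and is covered by Remark 7.

**Proof outline.** Appendices A–E give the complete proof.

*Mode count.* We show that $BL^D\le M\le B(7L)^D$ for every $L\ge1$ (Lemma 4).

*Upper bound.* Invariance concerns multiplication on the left, so $E_L$ is stable under all right translations of $\mathbf G$. These act transitively, which forces $\sum_j\phi_j^2\equiv M$. The risk of $\widehat f_L$ is then at most $R^2L^{-2s}+(R^2+\sigma^2)M/N$, whether or not $f^*$ is bounded (Proposition 5).

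*Lower bound.* The class contains a cube $\{\sum_j\pm\eta\phi_j\}$. When $\eta^2\le\sigma^2/N$, each coordinate contributes at least $\eta^2/e$ to the average risk. The minimax risk is therefore at least a constant times $\min\{M/N,L^{-2s}\}$ (Proposition 6). The two bounds meet at $L\asymp(N/B)^{1/(2s+D)}$.

### 3.3 Additivity of the dimension reductions

The decomposition in [11, Corollary 2] now extends to all positive smoothness.

**Corollary 2 (Additivity).** *For $2\le K\le n$ and every $s>0$, invariance lowers the minimax effective dimension by $3$, and body-order truncation lowers it by $3(n-K)$. Each reduction is the same whether or not the other prior is imposed.*

*Proof.* By Theorem 1, the four dimensions are $3n$, $3(n-1)$, $3K$ and $3(K-1)$. Subtract. □

## 4 Discussion and Conclusion

**Main takeaway.** The rates depend on the size of $E_L$, and no description of its ANOVA components is needed. Table 2 shows what becomes of each part of the earlier proof.

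**Table 2: Comparison of the two proofs.** Numbers in the left column refer to [11].

| Ingredient in [11] | Replacement here |
|---|---|
| Leakage analysis, pure-$S$ pullback and pure representatives (Lemmas 16–17, Theorem 18, Corollary 21) | The explicit products (2) |
| Sobolev norm equivalence under pullback (Theorem 20) | Not needed, since smoothness is measured only on $\mathbf G$ |
| Weyl asymptotics on products and on a quotient (Lemmas 5, 19) | Setting one rotation to the identity, and counting the products (2) |
| Sobolev embedding and sup-norm bounds (Lemmas 6, 22, 34) | The identity $\sum_j\phi_j^2\equiv M$ |
| Fano and Varshamov–Gilbert (Lemmas 27–28) | Jensen and Cauchy–Schwarz |
| A cutoff for each order, and three further class-specific proofs (Theorem 26, Appendix H) | One cutoff and one proof |

**Limitations.** As in [11], the design is Haar and the noise is Gaussian. The constants are not optimized, and $C$ grows exponentially with $K$. The products (2) span only part of $E_L$, so they do not supply a full basis for computing the estimator. We do not revisit the adaptive procedure or the experiments of [11].

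**Conclusion.** One dimension count and two risk calculations give all four rates, for every $s>0$ and with the sharp dependence on $n$ at fixed body-order.

## A Notation and Background

This appendix states the two quoted facts and derives the basic properties of $E_L$. Let $W^\ell:\mathrm{SO}(3)\to\mathrm O(2\ell+1)$ be the representation on real spherical harmonics of degree $\ell$, with $W^0=1$. Both facts are textbook results [5, 17].

- **Peter–Weyl.** The functions $\sqrt{2\ell+1}\,W^\ell_{ab}$, for $\ell\ge0$ and $1\le a,b\le2\ell+1$, form an orthonormal basis of $L^2(\mu)$. We call them *modes*. The $(2\ell+1)^2$ modes of degree $\ell$ span $\mathcal H_\ell$.
- **Clebsch–Gordan.** One has $W^\ell\otimes W^{\ell'}\cong\bigoplus_{j=|\ell-\ell'|}^{\ell+\ell'}W^j$. In particular, $vv'\in\mathcal P_{\ell+\ell'}$ whenever $v\in\mathcal H_\ell$ and $v'\in\mathcal H_{\ell'}$.

Since $W^\ell(xy)=W^\ell(x)W^\ell(y)$ and $W^\ell(x^{-1})=W^\ell(x)^\top$,

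$$\mathcal H_\ell\text{ is stable under left translation, right translation and inversion.}\tag{1}$$

**Lemma 3 (Truncation).**

(i) *If $f\in E_L$ and $\mathbf a\in\mathbf G$, then $\mathbf g\mapsto f(\mathbf g\mathbf a)$ belongs to $E_L$.*

(ii) *If $f\in V$, then every block of $f$ lies in $V$, and $\operatorname{dist}(f,E_L)^2\le L^{-2s}\|f\|_{H^s}^2$.*

(iii) *If $f\in E_L$, then $\|f\|_{H^s}^2\le(13KL^2)^s\|f\|^2$.*

*Proof.* By (1), left and right translations preserve each space $\mathcal H_{\ell_1}\otimes\cdots\otimes\mathcal H_{\ell_n}$. They therefore commute with $f\mapsto f_{\boldsymbol\ell}$.

(i) Right translation does not change which blocks vanish. It also preserves invariance, because it commutes with left translation.

(ii) The blocks of an invariant function are invariant, by the commutation above, and the body-order condition holds block by block. So the blocks of $f$ lie in $V$, and those with $\max_i\ell_i\le3L$ sum to an element of $E_L$. Every other block has $\lambda_{\boldsymbol\ell}\ge L^2$.

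(iii) Every nonzero block of $f$ has $1+\lambda_{\boldsymbol\ell}\le1+K\cdot3L(3L+1)\le13KL^2$. □

## B Mode Count

This appendix produces both the effective dimension and the binomial factor.

**Lemma 4 (Mode count).** *If $d\ge1$, then $BL^D\le M\le B(7L)^D$ for every integer $L\ge1$.*

*Proof.* **Step 1: Counting from above.** For a $K$-subset $S\subseteq\{1,\dots,n\}$, let $U_S$ consist of the members of $E_L$ that depend only on $(g_i)_{i\in S}$. By Lemma 3(ii), every block of a member of $E_L$ lies in some $U_S$. Hence $M\le\sum_S\dim U_S$.

Without invariance, $U_S$ embeds in $\mathcal P_{3L}^{\otimes K}$. With invariance, fix $i\in S$. A function $f\in U_S$ is continuous, so $f(\mathbf g)=f(g_i^{-1}g_1,\dots,g_i^{-1}g_n)$ at every point. Setting $g_i$ to the identity therefore embeds $U_S$ in $\mathcal P_{3L}^{\otimes(K-1)}$. Since $\dim\mathcal P_{3L}\le(3L+1)(6L+1)^2\le(7L)^3$, both cases give $\dim U_S\le(7L)^{3d}$.

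**Step 2: Products along a chain.** For $S=\{i_1<\dots<i_K\}$ and $1\le j\le d$, put

$$z_j=\begin{cases}g_{i_j}&\text{without invariance,}\\ g_{i_j}^{-1}g_{i_{j+1}}&\text{with invariance.}\end{cases}$$

Under $\mu^{\otimes n}$ the $z_j$ are independent with law $\mu$. In the second case this holds because $z_j$ has law $\mu$ conditionally on $g_{i_1},\dots,g_{i_j}$. Consider all products

$$\psi(\mathbf g)=\prod_{j=1}^d u_j(z_j),\qquad u_j\text{ a mode with degree in }\begin{cases}\{1,\dots,L\}&\text{for odd }j,\\ \{L+1,\dots,2L\}&\text{for even }j.\end{cases}\tag{2}$$

Each $u_j$ can be chosen in at least $\sum_{\ell=1}^L(2\ell+1)^2\ge L^3$ ways. So each $S$ gives at least $L^{3d}$ products, and they are orthonormal by independence.

**Step 3: One variable at a time.** Fix $i\in S$ and freeze every variable except $g_i$. This variable occurs either in one factor of (2) or in two consecutive factors. By (1), $\psi$ as a function of $g_i$ is therefore either

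- an element of $\mathcal H_\ell$ with $1\le\ell\le2L$, or
- a product $vv'$ with $v\in\mathcal H_\ell$, $v'\in\mathcal H_{\ell'}$ and $\ell\le L<\ell'\le2L$.

In both cases it lies in $\mathcal P_{3L}$, using Clebsch–Gordan for the product. Moreover, $\mathcal H_\ell\perp\mathcal H_0$ in the first case and $\mathcal H_\ell\perp\mathcal H_{\ell'}$ in the second, so

$$\int\psi\,d\mu(g_i)=0\qquad\text{for every }i\in S.\tag{3}$$

**Step 4: Counting from below.** Each $\psi$ has degree at most $3L$ in every variable and depends on only $K$ variables. It is invariant when required, since the $z_j$ are. Thus $\psi\in E_L$.

Suppose $\psi$ and $\psi'$ come from different $K$-subsets $S$ and $S'$, and choose $i\in S\setminus S'$. Then $\psi'$ does not depend on $g_i$, so (3) gives $\langle\psi,\psi'\rangle=0$. Hence $E_L$ contains at least $BL^{3d}$ orthonormal functions. □

## C Upper Bound

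This appendix bounds the risk of the estimator defined in Section 3.1.

**Proposition 5 (Projection risk).** *For every $f^*\in\mathcal F$ and all integers $L,N\ge1$,*

$$\mathbb E\|\widehat f_L-f^*\|^2\le R^2L^{-2s}+(R^2+\sigma^2)\frac MN .$$

*Proof.* **Step 1: Addition formula.** The function $Q=\sum_j\phi_j^2$ is the same for every orthonormal basis of $E_L$, because two such bases differ by an orthogonal matrix. By Lemma 3(i) and the invariance of Haar measure, the functions $\mathbf g\mapsto\phi_j(\mathbf g\mathbf a)$ form another such basis. Hence $Q(\mathbf g\mathbf a)=Q(\mathbf g)$ for all $\mathbf g,\mathbf a\in\mathbf G$, so $Q$ is constant. Its integral is $M$, and therefore $Q\equiv M$.

**Step 2: Bias and variance.** We have $\mathbb E\widehat a_j=\langle f^*,\phi_j\rangle$. Pythagoras' theorem and Lemma 3(ii) give

$$\mathbb E\|\widehat f_L-f^*\|^2=\operatorname{dist}(f^*,E_L)^2+\sum_{j=1}^M\operatorname{Var}(\widehat a_j)\le R^2L^{-2s}+\frac1N\,\mathbb E\big[Y^2Q(X)\big].$$

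By Step 1, the last expectation equals $M(\|f^*\|^2+\sigma^2)\le M(R^2+\sigma^2)$. □

## D Lower Bound

The same space $E_L$ gives a bound for all estimators, by Assouad's method.

**Proposition 6 (Cube bound).** *For all integers $L,N\ge1$,*

$$\mathcal R_N(\mathcal F)\ge e^{-1}\min\Big\{\frac{\sigma^2M}{N},\ \frac{R^2}{(13KL^2)^s}\Big\}.$$

*Proof.* **Step 1: A cube inside the class.** Choose $\eta>0$ so that $M\eta^2$ equals the displayed minimum. For $\theta\in\{-\eta,\eta\}^M$, the function $f_\theta=\sum_j\theta_j\phi_j$ belongs to $\mathcal F$ by Lemma 3(iii). Given an estimator $\widehat f$, put $T_j=\langle\widehat f,\phi_j\rangle$. Bessel's inequality gives

$$\|\widehat f-f_\theta\|^2\ge\sum_{j=1}^M(T_j-\theta_j)^2.\tag{4}$$

**Step 2: One coordinate.** Fix $j$ and all coordinates of $\theta$ other than $\theta_j$. Let $p_\pm$ be the density of the sample when $\theta_j=\pm\eta$, and let $\mathbb E_\pm$ be the corresponding expectation. The densities $p,q$ of $\mathcal N(a,\sigma^2)$ and $\mathcal N(b,\sigma^2)$ satisfy $\int\sqrt{pq}=e^{-(a-b)^2/(8\sigma^2)}$. Our two regression functions differ by $2\eta\phi_j$, so independence and Jensen's inequality yield

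$$\rho:=\int\sqrt{p_+p_-}=\Big(\mathbb E\,e^{-\eta^2\phi_j(X)^2/(2\sigma^2)}\Big)^N\ge e^{-N\eta^2/(2\sigma^2)}\ge e^{-1/2}.$$

Multiply the inequality $2\eta\le|T_j-\eta|+|T_j+\eta|$ by $\sqrt{p_+p_-}$ and integrate. By Cauchy–Schwarz,

$$2\eta\rho\le\sqrt{\mathbb E_+(T_j-\eta)^2}+\sqrt{\mathbb E_-(T_j+\eta)^2}.$$

Squaring and using $(x+y)^2\le2x^2+2y^2$, we obtain

$$\tfrac12\,\mathbb E_+(T_j-\eta)^2+\tfrac12\,\mathbb E_-(T_j+\eta)^2\ge\eta^2\rho^2\ge\eta^2/e .$$

**Step 3: Averaging.** Average this inequality over the other coordinates of $\theta$, and sum over $j$. By (4), the average risk of $\widehat f$ over the cube is at least $M\eta^2/e$. Its worst-case risk over $\mathcal F$ is no smaller. □

## E Proof of Theorem 1

It remains to choose the cutoff. Put $t=\max\{1,N/B\}^{1/(2s+D)}$ and $L=\lceil t\rceil$, so that $t\le L\le2t$ and $r_N=t^{-2s}$. Then $Bt^D/N\ge r_N$, with equality when $N\ge B$.

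**Lower bound.** Lemma 4 gives $M/N\ge r_N$, and $(13KL^2)^{-s}\ge(52K)^{-s}r_N$. Proposition 6 now yields $\mathcal R_N(\mathcal F)\ge c\,r_N$.

**Upper bound.** If $N\ge B$, Lemma 4 gives $M/N\le14^Dr_N$. Since $L^{-2s}\le r_N$, Proposition 5 yields $\mathcal R_N(\mathcal F)\le C\,r_N$. If $N<B$, then $r_N=1$, and the zero estimator has risk at most $R^2\le C\,r_N$. □

**Remark 7 (The case $D=0$).** With invariance and $K=1$, every block of a member of $V$ is an invariant function of one rotation, and is therefore constant. Thus $M=1$ for all $L$. Propositions 5 and 6 do not require $D>0$. Letting $L\to\infty$ in the first and taking $L=1$ in the second gives $\mathcal R_N(\mathcal F)\asymp1/N$. This agrees with Table 1 up to the $n$-dependent constants allowed in [11].
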